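# StaMP: State-as-Memory Policies under System Heterogeneity and Their Optimality Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy trained across heterogeneous systems often sees only the current state, while each expert it is compared with knows its own system. We determine what this costs in the long run. Consider uniformly controllable linear quadratic regulators with $n$ states and $k$ hidden parameters, for which every expert pays $\Theta(n)$ per step. When $k\log n$ is at most a small multiple of $n$, we construct one memoryless, time-invariant policy whose average cost on every configuration is within $O(k\log n)$ of that configuration's optimum. The heterogeneity need not be small, and a common stabilising gain need not exist. A matching lower bound shows that $k\log n$ is the worst-case order for $k\le n^{1-\varepsilon}$. On every nondegenerate family, memoryless policies lose $\Omega(k)$ and linear gains lose $\Omega(n)$. The policy stores what it has learned in the state of the plant. This behaviour can be acquired offline: if specialised experts add a public watermark to their actions, an accurate memoryless clone of their shuffled, unlabelled state–action pairs reproduces the right expert on each demonstrated system. A finite-horizon version of the mechanism holds for nonlinear systems.

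## 1 Introduction

Domain randomisation (DR) trains one policy for a population of systems with different physical parameters (Tobin et al., 2017). In its offline form, the data come from experts specialised to individual configurations. The aim is a single policy that does as well as each expert on that expert's system, without being told which system it is running on.

HeFLO (Anonymous, 2026) studies this problem with an average-cost objective and a flow-based clone of the demonstrations. Its memoryless neural policies reach roughly expert performance in experiments. Its theory covers linear gains, assumes that one gain stabilises the whole family, and compares the result with other linear gains. The loss from ignoring the history is left open (Section 4.5(i) there). One would expect that loss to be large, since memory is the usual explanation of how DR policies adapt (Chen et al., 2022). We show that it is small and find its order.

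### 1.1 Technical challenges and contributions

A memoryless policy can pass information to its next step only through the plant. That channel is noisy, possibly unstable, and unknown. Near-optimality leaves room for a signal of energy about $k\log n$, against process noise of energy $n$. Moreover, over an infinite horizon every message is eventually misread, and the wrong plant may keep reproducing a wrong message while the state diverges.

We introduce StaMP (State-as-Memory Policy) and prove the following.

1. **Near-expert cost without memory.** StaMP is within $O(k\log n)$ of the optimal average cost on every configuration, from every initial state (Theorem 1).
2. **Matching lower bounds.** The worst-case gap is $\Theta(k\log n)$ for $k\le n^{1-\varepsilon}$ parameters and $\Theta(\log(mn))$ for $m$ configurations. The upper bound is tight up to $\log n$ on every nondegenerate family (Theorem 2, Corollary 1).
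3. **Adaptation by plain cloning.** Experts who know nothing about each other can mark their demonstrations so that a memoryless clone adapts to the hidden configuration. The learner needs no labels, costs, models or critic (Theorem 3). Without the mark, even the exact clone can diverge.
4. **Nonlinear systems.** Over $T$ steps, exploration noise of energy $O(b+\log T)$ can replace $b$ bits of controller memory (Theorem 4).

### 1.2 Related Work

**Domain randomisation and memory.** Chen et al. (2022) bound the sim-to-real gap of history-dependent policies and argue that sublinear loss requires memory. Our results agree, and identify the slope of the linear loss. For linear quadratic regulators (LQR), Fujinami et al. (2025; 2026) prove convergence to the best static gain and the best finite impulse response controller under small heterogeneity. Zeng et al. (2026) study what linear memory adds to simultaneous stabilisation. Shakouri et al. (2026) show that noise-free stabilisation of a general compact family requires feedback that is both nonlinear and dynamic. Their example against static feedback has input gains approaching zero, which we exclude. Adaptive controllers with unbounded memory attain each configuration's optimal average cost (Campi & Kumar, 1998). We know of no published result giving the order of the gap for nonlinear memoryless policies.

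**The environment as memory.** Signalling through a control action goes back to Witsenhausen (1968); see Grover & Sahai (2010) for a high-dimensional version. Peshkin et al. (1999) give an agent an explicit external memory, and Zhou et al. (2019) discuss agents that keep records in the physical state. Our construction also borrows random coding and spread-spectrum watermarking (Cox et al., 1997), identification by geometrically growing inputs (Chen & Hazan, 2021), and modular quantisation of random projections (Boufounos, 2012).

**Learning from demonstration.** Laskey et al. (2017) inject noise into demonstrations to improve coverage, and Warrington et al. (2021) retrain a privileged expert to suit its student. Our experts keep their gains. The added signal makes the hidden configuration readable from a single state.

## 2 Background

**Notation.** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and TV for total variation distance. The positive constants $c,C$ may change between occurrences. They depend only on the integer $\kappa$ of Assumption 1.

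Configuration $\delta\in\mathcal S$ has state $x_t\in\mathbb R^n$ with $n\ge2$, input $u_t\in\mathbb R^p$, and

$$x_{t+1}=A_\delta x_t+B_\delta u_t+\omega_t,\qquad \ell(x,u)=x^\top R_xx+u^\top R_uu, \tag{2.1}$$

where the $\omega_t\sim\mathcal N(0,\Sigma_\omega(\delta))$ are independent. Unless stated otherwise, $x_0=0$. The average cost is

$$J_\delta(\pi)=\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t<T}\ell(x_t,u_t).$$

Let $P_\delta$ be the stabilising Riccati solution and put $H_\delta=R_u+B_\delta^\top P_\delta B_\delta$. The *expert* uses the gain $K_\delta=H_\delta^{-1}B_\delta^\top P_\delta A_\delta$ and pays the optimal cost $J^\star_\delta=\operatorname{Tr}(P_\delta\Sigma_\omega(\delta))$. Write $\tilde u_t=u_t+K_\delta x_t$. Whenever second moments are finite, completing the square gives

$$\mathbb E\sum_{t<T}\big(\ell(x_t,u_t)-J_\delta^\star\big)=x_0^\top P_\delta x_0-\mathbb E\,x_T^\top P_\delta x_T+\mathbb E\sum_{t<T}\tilde u_t^\top H_\delta\tilde u_t. \tag{2.2}$$

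## 3 State-as-Memory Policies for Heterogeneous Systems

### 3.1 The optimality gap

A *memoryless policy* is a Markov kernel $\pi(\cdot\mid x)$. It has no clock, no internal state and no access to $\delta$. Given a distribution of configurations, define

$$\operatorname{Gap}(\pi)=\mathbb E_\delta\big[J_\delta(\pi)-J_\delta^\star\big].$$

Put $\operatorname{dist}(\delta,\delta')=\|A_\delta-A_{\delta'}\|+\|B_\delta-B_{\delta'}\|$. Let $\delta_1,\dots,\delta_M\in\mathcal S$ be an $n^{-3}$-net for this distance, with matrices $A_i,B_i,K_i$.

### 3.2 The codebook

StaMP works in cycles. It probes the plant with growing inputs, brings the state back down using the gain it has identified, and then keeps that gain for a long time with a faint dither. A tree records its progress.

**Parameters.** Let $\lambda\in(0,1)$ be the constant of Lemma 1. Fix an integer $N$ and a dither level $D$ with

$$(Mn)^{C_0}\le N\le e^{c_0n},\qquad D=C_1\sqrt{\log N}. \tag{3.1}$$

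The constants $C_0,C_1,c_0$ depend only on $\kappa$. The *scales* are $n^6,n^7,n^8,\dots$, and $r_0=n^6$. Let $r(x)$ be the smallest scale that is at least $n^3|x|$. Put $n_b=\lceil\log_2(M^2n)\rceil$, $d_1=(\kappa+1)n_b$, and

$$a_d=(2\kappa)^d\quad(d\le d_1),\qquad a_d=\max\{\lambda^{d-d_1}a_{d_1},\,D/r_0\}\quad(d>d_1).$$

Let $d_2$ be the first depth with $a_d\le n^{-5}$, and $d_3$ the first with $a_d=D/r_0$.

**Tree and seed.** The tree has depth $N$, and $d(v)$ is the depth of node $v$. Nodes at depths $\kappa+1,2(\kappa+1),\dots,d_1$ *branch* into 60 children labelled by $\mathbb Z_{60}$. All other internal nodes have one child.

The *seed* consists of independent vectors $\xi_v\sim\mathcal N(0,I_p/p)$ at non-root nodes and $h_v\sim\mathcal N(0,I_n)$ at branching nodes. A branching node reads the symbol

$$\operatorname{sym}_v(y)=\big\lfloor n^2\langle h_v,y\rangle/a_{d(v)}\big\rfloor \bmod 60 .$$

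**Nominal states.** We define live sets $I_v\subseteq[M]$, gains $K_v$ and points $y_{v,i}$ recursively. At the root, $I_v=[M]$ and $y_{v,i}=0$. Now let $v$ have parent $v^-$.

- If $v^-$ does not branch, $I_v=I_{v^-}$. Otherwise $I_v$ consists of those $i\in I_{v^-}$ for which $\operatorname{sym}_{v^-}(y_{v^-,i})$ differs from the label of $v$ by $0$ or $\pm1$ modulo 60.
- If $d(v)>d_1$ and $I_v\neq\emptyset$, then $K_v=K_{\min I_v}$. Otherwise $K_v=0$.
- $y_{v,i}=(A_i-B_iK_v)y_{v^-,i}+a_{d(v)}B_i\xi_v$.

The *codebook* $\mathcal Y$ contains the origin and the points $r\,y_{v,i}$, where $v$ is not the root, $i\in I_v$, $r$ is a scale, and $d(v)\le d_2$ if $r>r_0$. The point $r\,y_{v,i}$ has *address* $(v,r)$, and the origin has an address of its own. The *terminal* points are the origin, those with $d(v)=N$, and those with $r>r_0$ and $d(v)=d_2$.

### 3.3 The policy and the demonstrators

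> **Algorithm 1 (StaMP).** Input: the current state $x$.
>
> 1. Find the point $z\in\mathcal Y$ nearest to $x$, breaking ties by a fixed rule. Read its address $(v,r)$.
> 2. *Accept* $x$ if $|x|\le n$ or $|x-z|\le n^{-1/4}|x|$.
> 3. *Restart* if $x$ is not accepted or $z$ is terminal. If $|x|\le n$, also restart on an independent coin of probability $1/N$. A restart sets $(v,r)\leftarrow(\text{root},r(x))$.
> 4. Let $v'$ be the child of $v$. If $v$ branches, take the child labelled $\operatorname{sym}_v(x/r)$.
> 5. Return $u=-K_{v'}x+r\,a_{d(v')}\xi_{v'}$.

**Marked experts.** The tree and seed depend on the family only through $\kappa,n,p,M,N$, so they can be published before any data are collected. The *marked expert* for configuration $j$ keeps a node $v_t$ in its own memory. It starts at the root, advances by line 4 with $r=r_0$, and plays

$$u_t=-\mathbf 1\{t\ge d_1\}K_jx_t+r_0a_{t+1}\xi_{v_{t+1}}+\eta_t. \tag{3.2}$$

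Here $\eta_t\sim\mathcal N(0,\Sigma_\eta)$ is its usual exploration noise. It needs no information about the other configurations.

## 4 Theoretical Results

### 4.1 Assumptions

**Assumption 1 (Uniform regularity).** *There is an integer $\kappa\ge2$ such that, for every $\delta$,*

$$\|A_\delta\|,\|B_\delta\|\le\kappa,\qquad B_\delta^\top B_\delta\succeq\kappa^{-2}I,\qquad \sum_{t<\kappa}A_\delta^tB_\delta B_\delta^\top(A_\delta^t)^\top\succeq\kappa^{-2}I,$$

*and the eigenvalues of $R_x$, $R_u$ and $\Sigma_\omega(\delta)$ lie in $[\kappa^{-1},\kappa]$.*

**Assumption 2 ($k$ parameters).** *$\delta$ is uniform on $[0,1]^k$, and $\operatorname{dist}(\delta,\delta')\le\kappa\max_i|\delta_i-\delta'_i|$, where $\delta_i$ here denotes a coordinate.*

**Assumption 3 (Nondegeneracy).** *$\Sigma_\omega$ does not depend on $\delta$, and $\|K_\delta-K_{\delta'}\|_F^2\ge n|\delta-\delta'|^2/(\kappa k)$.*

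Assumption 1 allows unstable and underactuated plants, and implies $n/\kappa\le p\le n$. Assumption 2 gives $M\le\lceil\kappa n^3\rceil^k$. Assumption 3 says that each parameter matters to the expert, and is used only for lower bounds.

### 4.2 Regularity of the experts

The next lemma is standard; compare Mania et al. (2019).

**Lemma 1.** *Under Assumption 1 there is $\lambda=\lambda(\kappa)\in(0,1)$ such that:*

*(a) $cI\preceq P_\delta\preceq CI$ and $\|K_\delta\|\le C$. In particular, $cn\le J^\star_\delta\le Cn$.*

*(b) $\|K_\delta-K_{\delta'}\|\le C\operatorname{dist}(\delta,\delta')$.*

*(c) If $\operatorname{dist}(\delta,\delta')\le c$, then $\|(A_\delta-B_\delta K_{\delta'})^t\|\le C\lambda^{2t}$ for all $t\ge0$.*

### 4.3 Main results

**Theorem 1 (Near-expert cost without memory).** *Suppose Assumption 1 holds and $\log(Mn)\le cn$. Take $N=\lceil(Mn)^{C_0}\rceil$. With probability at least $1-2/n$ over the seed, Algorithm 1 satisfies, for all $\delta\in\mathcal S$, all $x_0$ and all $T$,*

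$$\mathbb E\sum_{t<T}\ell(x_t,u_t)\le T\big(J^\star_\delta+C\log(Mn)\big)+(Mn)^C(1+|x_0|^2). \tag{4.1}$$

*In particular, under Assumption 2 with $k\log n\le cn$, one memoryless policy has $J_\delta(\pi)\le J_\delta^\star+Ck\log n$ for every $\delta$.*

**Theorem 2 (Lower bounds).**

*(i) Under Assumptions 1–3 with $k\le n$, every memoryless policy has $\operatorname{Gap}\ge ck$. Every linear policy $u=-Kx$ has $\operatorname{Gap}\ge cn$.*

*(ii) For each $k\le n/2$, there is a family satisfying Assumptions 1–3 on which every memoryless policy has $\operatorname{Gap}\ge ck\log(n/k)$.*

*(iii) For $n\ge C$ and $2\le m\le2^{n/4}$, there is a uniformly weighted family of at most $m$ configurations, satisfying Assumption 1, on which every memoryless policy has $\operatorname{Gap}\ge c\log(mn)$.*

**Corollary 1 (The price of having no memory).** *Fix $\kappa$ and $\varepsilon>0$, and let $n$ be large. The worst case of $\inf_\pi\operatorname{Gap}(\pi)$, with the infimum over memoryless policies, is*

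- *$\Theta(k\log n)$ over families satisfying Assumptions 1 and 2, for $k\le n^{1-\varepsilon}$;*
- *$\Theta(\log(mn))$ over families of at most $m$ configurations satisfying Assumption 1, for $2\le m\le e^{cn}$.*

**Remark 1 (When memory matters).** The relative gap tends to zero whenever $k\log n=o(n)$. By Theorem 2(ii), it can stay bounded away from zero at $k=\lfloor n/2\rfloor$. Up to a logarithm, memory therefore matters to leading order only when there are about as many hidden parameters as states. By Theorem 2(i), restricting to linear gains already costs a constant fraction at $k=1$.

For the offline result, take $m$ configurations as their own net, so that $M=m$, and set $N=T$. Let $\mathcal D$ be the law of $(x_t,u_t)$ under marked expert $j$, with $j\in[m]$ and $t<T$ uniform and unrecorded. Its conditional action law $\pi_{\mathcal D}(\cdot\mid x)$ is the target of flow-based behaviour cloning.

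**Theorem 3 (Memoryless clones adapt).** *Suppose the configurations satisfy Assumption 1, have pairwise distances at least $1/n$, and obey $\Sigma_\omega(\delta_j)+B_j\Sigma_\eta B_j^\top\preceq\kappa I$. Let $(mn)^C\le T\le e^{cn}$. With probability at least $1-2/n$ over the seed, the following hold.*

*(i) The expected $T$-step average cost of marked expert $j$ is at most*

$$J_j^\star+\operatorname{Tr}(H_j\Sigma_\eta)+C\log T.$$

*The first two terms are the average cost of the unmarked expert $\mathcal N(-K_jx,\Sigma_\eta)$.*

*(ii) Let $\hat\pi$ be any memoryless policy with $\mathbb E_{x\sim\mathcal D}\mathrm{TV}(\hat\pi(\cdot\mid x),\pi_{\mathcal D}(\cdot\mid x))\le\epsilon_b$. On every configuration $j$, the $T$-step trajectory laws of $\hat\pi$ and of marked expert $j$ are within total variation $mT\epsilon_b+T^{-5}$.*

**Remark 2 (Who identifies the system).** Neither the experts nor the learner estimate a model. During probing, all experts follow the same rule, and different plants steer that rule into different branches. Each expert then uses its own gain. Cloning learns which gain goes with which branch.

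### 4.4 From LQR to nonlinear systems

Over a finite horizon, storing memory in the state needs neither linearity nor a model. Let $x_{t+1}=f(x_t,u_t,\delta,\omega_t)$ with i.i.d. noise. Suppose a known read-out $\varphi(x)\in\mathbb R^p$ responds monotonically to the input. That is, for all arguments, the difference $\Delta=\varphi(f(x,u+s,\delta,\omega))-\varphi(f(x,u,\delta,\omega))$ satisfies

$$\langle\Delta,s\rangle\ge\kappa^{-1}|s|^2,\qquad|\Delta|\le\kappa|s|. \tag{4.2}$$

For an Euler-discretised mechanical system whose inertia is bounded above and below, one can take $\varphi$ to be the actuated joint velocities divided by the time step.

A *$b$-bit controller* has memory $q_t\in\{0,1\}^b$, with $q_0$ fixed, and acts by

$$u_t=g_t(q_t,x_t)+\sigma\eta_t,\qquad q_{t+1}=\psi_t(q_t,x_t),\qquad\eta_t\sim\mathcal N(0,I_p)\ \text{i.i.d.}$$

Given $X\ge\sigma$, let $\alpha_\delta$ be the probability under this controller that $|\varphi(x_t)|>X\sqrt p$ for some $t<T$.

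**Theorem 4 (Exploration noise can replace memory).** *Assume (4.2), let $\alpha\in(0,1)$, and suppose*

$$\sigma^2p\ge CX^2\big(b+\log(2T/\alpha)\big).$$

*There is a deterministic memoryless policy, indexed by a random seed and constructed without knowledge of $f$ or $\delta$, with the following property. For every $\delta$, its $T$-step trajectory law, averaged over the seed, is within total variation $\alpha+\alpha_\delta$ of the controller's.*

Consequently, for any trajectory cost with values in $[0,1]$, some fixed seed matches the controller's DR cost up to $\alpha+\mathbb E_\delta\alpha_\delta$.

### 4.5 Limitations

(i) *Transients:* the codebook size, probing amplitude and additive term in (4.1) are polynomial in $Mn$, hence exponential in $k$. Input constraints are not covered.

(ii) *Dimension:* $n$ must be large relative to $\kappa$, and the number of inputs must be proportional to $n$.

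(iii) *Horizon:* Theorems 3 and 4 are finite-horizon, high-probability statements. Theorem 3 covers the demonstrated configurations and assumes the clone's accuracy.

(iv) *Optimisation:* we do not claim that HeFLO or any gradient method finds StaMP.

## 5 A Two-Configuration Example

Take $A=\pm2I$ and $B=R_x=R_u=\Sigma_\omega=I$, so that $J^\star=(2+\sqrt5)n$. No gain stabilises both systems. The two closed-loop traces differ by $4n$, whereas a stable matrix has trace in $(-n,n)$.

The two unmarked experts have opposite gains and identical state laws. Their exact generative clone is therefore an equal mixture with mean action zero. Under that clone, and under its mean, $\mathbb E|x_{t+1}|^2\ge4\mathbb E|x_t|^2+n$.

With marked experts and a polynomial horizon, Theorem 3 shows that the exact clone follows the correct expert with high probability, and that marking costs $O(\log n)$ per step. StaMP achieves a gap of $O(\log n)$ over the infinite horizon. The proof of Theorem 2(iii) shows that this order is optimal for this pair.

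## 6 Conclusion

When hidden parameters are few compared with states, a memoryless policy can nearly match every specialised expert. The worst-case price is proportional to the number of bits needed to specify the configuration. Whether cloning finds such a policy depends on the demonstrations, and a public watermark suffices. It remains open whether the same gap can be reached with transients polynomial in $k$, and what the gap is when inputs are scarce.

## References

Anonymous. HeFLO: Flow-regularized offline policy learning under system heterogeneity and its convergence analysis. Submission to ICLR 2027, 2026.

P. Boufounos. Universal rate-efficient scalar quantization. *IEEE Trans. Information Theory*, 2012.

M. Campi and P. R. Kumar. Adaptive linear quadratic Gaussian control: the cost-biased approach revisited. *SIAM J. Control and Optimization*, 1998.

X. Chen and E. Hazan. Black-box control for linear dynamical systems. *COLT*, 2021.

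X. Chen, J. Hu, C. Jin, L. Li, and L. Wang. Understanding domain randomization for sim-to-real transfer. *ICLR*, 2022.

I. Cox, J. Kilian, T. Leighton, and T. Shamoon. Secure spread spectrum watermarking for multimedia. *IEEE Trans. Image Processing*, 1997.

T. Fujinami, B. Lee, N. Matni, and G. Pappas. Policy gradient for LQR with domain randomization. arXiv:2503.24371, 2025.

T. Fujinami, B. Lee, A. Tsiamis, N. Matni, and G. Pappas. Policy gradient over history-dependent policy classes for LQR with domain randomization. arXiv:2609.16300, 2026.

P. Grover and A. Sahai. Witsenhausen's counterexample as assisted interference suppression. *Int. J. Systems, Control and Communications*, 2010.

M. Laskey, J. Lee, R. Fox, A. Dragan, and K. Goldberg. DART: Noise injection for robust imitation learning. *CoRL*, 2017.

H. Mania, S. Tu, and B. Recht. Certainty equivalence is efficient for linear quadratic control. *NeurIPS*, 2019.

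L. Peshkin, N. Meuleau, and L. Kaelbling. Learning policies with external memory. *ICML*, 1999.

A. Shakouri, M. Heidema, and H. van Waarde. Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback. arXiv:2608.19010, 2026.

J. Tobin, R. Fong, A. Ray, J. Schneider, W. Zaremba, and P. Abbeel. Domain randomization for transferring deep neural networks from simulation to the real world. *IROS*, 2017.

A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

A. Warrington, J. Lavington, A. Ścibior, M. Schmidt, and F. Wood. Robust asymmetric learning in POMDPs. *ICML*, 2021.

H. Witsenhausen. A counterexample in stochastic optimum control. *SIAM J. Control*, 1968.

X. Zeng, N. Ozay, and M. Sznaier. Benefits of linear dynamic state feedback in co-stabilization. arXiv:2609.23692, 2026.

Y. Zhou, D. Asher, N. Waytowich, and J. Shah. On memory mechanism in multi-agent reinforcement learning. arXiv:1909.05232, 2019.

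## A Proof of Theoretical Results

### A.1 Setup and notation

We use two Gaussian estimates.

**(G1)** If $g\in\mathbb R^q$ is centred Gaussian with covariance at most $s^2I$, then $\mathbb P(|g|>2s\sqrt q)\le e^{-q/2}$. Also, $\mathbb P(\langle g,e\rangle\ge t)\le e^{-t^2/(2s^2)}$ for unit vectors $e$ and $t\ge0$.

**(G2)** If $g$ is standard Gaussian and $G$ has at least $q$ singular values of size at least $s$, then

$$\mathbb P\big(|y+Gg|\le\theta s\sqrt q\big)\le(2\theta)^q\qquad\text{for all }y\text{ and }\theta>0.$$

For (G2), project onto those $q$ singular directions and multiply the maximal density by the volume of the ball.

We write $\mathrm{poly}$ for a quantity bounded by $(Mn)^C$, with $C$ independent of $N$, $C_0$ and $c_0$. Since $D\ge1$, we have $d_3\le C\log(Mn)$. Hence $\max_da_d$, $60^{n_b}$ and $C^{d_3}$ are all $\mathrm{poly}$.

The constants in (3.1) are chosen in this order:

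1. $C_1$ is fixed in Lemma 4.
2. $C_0$ is large enough that each of the finitely many $\mathrm{poly}$ terms below is at most $N/8$.
3. $c_0$ is small enough that $D\le\sqrt n$, $N^{20}\le e^{p/4}$, and $n$ exceeds any required constant.

In particular, the tree has at most $N^2$ nodes and $d_1<d_2\le d_3<N$. Note also that $\lambda a_d\le a_{d+1}\le2\kappa a_d$ for every $d$.

### A.2 Proof of Lemma 1

The Gramian bound lets us steer any $x$ to zero in $\kappa$ noise-free steps at cost at most $C|x|^2$. Thus $R_x\preceq P_\delta\preceq CI$, which gives (a).

Let $\epsilon=\operatorname{dist}(\delta,\delta')\le1$, $F=A_\delta-B_\delta K_{\delta'}$ and $Q=R_x+K_{\delta'}^\top R_uK_{\delta'}\succeq\kappa^{-1}I$. The matrix $F$ is within $C\epsilon$ of $A_{\delta'}-B_{\delta'}K_{\delta'}$. The Riccati equation therefore gives

$$F^\top P_{\delta'}F\preceq P_{\delta'}-(1-C\epsilon)Q.$$

For $\epsilon\le c$ this proves (c). Summing along powers of $F$ also gives $P_\delta\preceq(1-C\epsilon)^{-1}P_{\delta'}$. By symmetry, $\|P_\delta-P_{\delta'}\|\le C\epsilon$, and (b) follows from the formula for $K_\delta$. At distances above $c$, (b) follows from (a). ∎

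### A.3 Geometry of the codebook

For a non-root node $v$, define its *cloud*

$$Y_v=\big\{(A_i-B_iK_v)y_{v^-,j}+a_{d(v)}B_i\xi_v:\ i\in[M],\ j\in I_{v^-}\big\}.$$

The cloud contains $y_{v,i}$ for every $i\in I_v$. It also contains the points that a wrong plant would produce from the live points of the parent.

**Lemma 2 (Good seeds).** *With probability at least $1-2/n$:*

*(a) $|\xi_v|\le2$ and $|h_v|\le2\sqrt n$ for all $v$.*

*(b) If $d(v)>d_1$ and $i,j\in I_v$, then $\operatorname{dist}(\delta_i,\delta_j)<1/n$.*

*(c) Every $y\in Y_v$ satisfies $ca_{d(v)}\le|y|\le Ca_{d(v)}$. Moreover, for every scale $r$ and every $z'\in\mathcal Y$ with address other than $(v,r)$,*

$$|ry-z'|\ge c\max\{|ry|,|z'|\}. \tag{A.1}$$

*Proof.* (a) By (G1), this fails with probability at most $2N^2e^{-p/2}$.

(b) Fix $i,j$ at distance at least $1/n$, and put $E_t=A_i^tB_i-A_j^tB_j$. We have

$$E_0=B_i-B_j,\qquad(A_i-A_j)A_j^tB_j=E_{t+1}-A_iE_t.$$

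By the Gramian bound, $\|E_{t_*}\|\ge c/n$ for some $t_*\le\kappa$.

Let $v$ be a branching node at depth $d$, and let $v[s]$ be its ancestor at depth $s$. Then

$$y_{v,i}-y_{v,j}=\sum_{t<d}a_{d-t}E_t\,\xi_{v[d-t]}.$$

The event $i,j\in I_v$ depends only on seed variables at depths at most $d-\kappa-1$. Condition on those variables. Applying (G2) with $q=1$ to the term $t_*$ gives $|y_{v,i}-y_{v,j}|\ge a_dn^{-7/4}$, except with probability $Cn^{-1/4}$.

Given such a difference, $n^2\langle h_v,y_{v,i}-y_{v,j}\rangle/a_d$ is Gaussian with standard deviation at least $n^{1/4}$. It lies within distance 3 of $60\mathbb Z$ with probability at most $1/10+Cn^{-1/4}$. Only then can $i$ and $j$ both be live in a child of $v$, and they are both live in at most three children.

So each round of branching multiplies the expected number of nodes containing both indices by at most $1/2$. After $n_b$ rounds, that number is at most $1/(M^2n)$. A union bound over pairs shows that (b) fails with probability at most $1/n$.

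(c) Assume (a) and (b). Induction gives $|y_{v,i}|\le4\kappa a_{d(v)}$ up to depth $d_1$. Beyond that depth, the gain is constant along each path. For live $i$, Lemma 1(c) bounds the powers of $A_i-B_iK_v$ by $C\lambda^{2t}$. Since $a_{d-t}\le\lambda^{-t}a_d$, we get $|y_{v,i}|\le Ca_{d(v)}$. One more step of the dynamics gives the upper bound on $Y_v$.

For the remaining claims, we estimate probabilities without conditioning on (a) and (b). Take distinct non-root nodes $v,v'$, named so that $v$ is not an ancestor of $v'$, and condition on every seed variable except $\xi_v$. Each $y'\in Y_{v'}$ is then fixed, and each $y\in Y_v$ is a fixed vector plus $a_{d(v)}B_i\xi_v$.

After projection orthogonally to $y'$, the matrix $B_i$ retains $p-1$ singular values of size at least $1/\kappa$. By (G2), the distance from $y$ to the line $\mathbb Ry'$ is at least $ca_{d(v)}$, except with probability $2^{1-p}$. The same estimate without projection gives $|y|\ge ca_{d(v)}$.

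There are at most $2N^8$ such events. If none fails and (a) and (b) hold, the sine of the angle between points of different clouds is at least $c$. This proves (A.1) when the nodes differ. If only the scales differ, the two norms differ by a factor of at least $cn$. The case $z'=0$ is immediate. The total failure probability is at most $2/n$. ∎

Fix a good seed from now on. By (c), $\mathcal Y$ is locally finite and addresses are well defined. Fix the true configuration $\delta$ and an index $i$ with $\operatorname{dist}(\delta,\delta_i)\le n^{-3}$.

Write $\langle x\rangle=\max\{|x|,n\}$. Because $0\in\mathcal Y$, the nearest codebook point to $x$ has norm at most $2|x|$. Hence

$$|u|\le C|x|\ \text{ when there is no restart},\qquad r(x)\le n^5\langle x\rangle. \tag{A.2}$$

### A.4 Recovery from an arbitrary state

**Lemma 3.** *Start Algorithm 1 at any $x$, and let $S\ge0$ be the first restart time. Then*

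$$\mathbb E\sum_{t=0}^{S}\langle x_t\rangle^2\le\mathrm{poly}\cdot(|x|^2+N).$$

*Proof.* Call $x$ *inner* if $|x|\le n$. Call it *active* if $|x|>n$, it is accepted, and its nearest point is not terminal. All remaining states restart immediately. The depth $d(x)$ read at an active state is at most $d_3$, because deeper codebook points have norm at most $CD<n/2$.

*Step 1: active states cannot cycle.* Let $x$ be active with nearest point $r\,y_{v,j}$, and let $v'$ be the chosen child. Let $y\in Y_{v'}$ be the point indexed by $(i,j)$. Then $|ry|\ge c|x|$, and the next state satisfies

$$|x'-ry|\le Cn^{-1/4}|x|+|\omega|.$$

Suppose $|\omega|\le2\sqrt{\kappa n}$, which fails with probability at most $e^{-n/2}$. If $x'$ is active, its nearest point is then within $Cn^{-1/4}|ry|$ of $ry$. By (A.1), that point has address $(v',r)$. Thus $d(x')=d(x)+1$.

*Step 2: a Lyapunov function.* For $\beta\ge1$ and $U_0>0$, set

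$$U(x)=\begin{cases}U_0&x\text{ inner},\\U_0+\beta^{d_3+1-d(x)}|x|^2&x\text{ active},\\|x|^2&\text{otherwise}.\end{cases}$$

We claim that $\beta$ and $U_0$ can be chosen so that

$$\langle x\rangle^2+\mathbb E\big[U(x')\mathbf 1\{\text{no restart at }x\}\big]\le U(x). \tag{A.3}$$

This is clear for states that are neither inner nor active. For active $x$, Step 1, (A.2) and Cauchy–Schwarz on the exceptional noise event give

$$\mathbb EU(x')\le U_0+C\beta^{d_3-d(x)}|x|^2+C\beta^{d_3}e^{-n/4}|x|^2.$$

Take $\beta=C+2$. Then $\beta^{d_3}=\mathrm{poly}$, so the last term is at most $|x|^2$, and (A.3) holds.

For inner $x$, the coin bounds the left side of (A.3) by $n^2+(1-1/N)(U_0+C\beta^{d_3}n^2)$. It suffices to take $U_0=Nn^2(1+C\beta^{d_3})$.

Iterating (A.3) bounds the expected sum by $U(x)$. ∎

### A.5 Tracking after a restart

The *scripted run* from $x_0$ fixes $r=r(x_0)$ and sets $v_0=\text{root}$. It applies lines 4 and 5 of Algorithm 1 with the remembered address $(v_t,r)$ until the terminal depth. Call a time $t\ge1$ *correct* if:

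1. $x_t$ is accepted and its nearest point has address $(v_t,r)$;
2. $|x_t|\le C(ra_t+\sqrt n)$;
3. $i\in I_{v_{t+1}}$, unless $t$ is the terminal depth.

Let $\zeta$ be the first incorrect time, with $\zeta=\infty$ if there is none.

**Lemma 4.** $\mathbb P(\zeta<\infty)\le N^{-8}$.

*Proof.* Put $z_t=r\,y_{v_t,i}$ and $e_t=x_t-z_t$. While $i$ is live,

$$e_{t+1}=(A_\delta-B_\delta K_{v_{t+1}})e_t+b_{t+1}+\omega_t,\qquad|b_{t+1}|\le Cn^{-3}ra_{t+1},$$

where $b_{t+1}$ accounts for the difference between $\delta$ and $\delta_i$.

*Step 1: probing.* We have $|e_0|\le n^{-3}r$. Except with probability $d_1e^{-n/2}$, all $t<d_1$ satisfy $|\omega_t|\le2\sqrt{\kappa n}\le n^{-3}r$. Since $a_t$ grows by the factor $2\kappa$, induction gives $|e_t|\le Cn^{-3}ra_t$ for $t\le d_1$.

At a branching node, this error changes the argument of the floor by at most $Cn^{-1/2}<1$. So $i$ remains live in the chosen child, and hence along the whole run.

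*Step 2: after probing.* Condition on such a history up to time $d_1$. The remaining path is fixed. By Lemma 2(b), its gain is $K_j$ with $\operatorname{dist}(\delta,\delta_j)\le2/n$. Lemma 1(c) gives

$$e_t=\bar e_t+g_t,\qquad|\bar e_t|\le Cn^{-3}ra_t,$$

where $g_t$ is centred Gaussian with covariance at most $CI$. For $t\le d_1$, the same decomposition holds with $g_t=0$. Except with probability $Ne^{-n/2}$, we have $|g_t|\le C\sqrt n$ throughout. This proves property 2.

*Step 3: decoding.* Let $z'\in\mathcal Y$ have an address other than $(v_t,r)$. By (A.1), $|z'-z_t|\ge cra_t\ge cD$, and $|\bar e_t|<|z'-z_t|/4$. So $x_t$ is strictly closer to $z_t$ than to $z'$ provided that

$$\langle g_t,z'-z_t\rangle\le|z'-z_t|^2/4. \tag{A.4}$$

If either point has scale above $r_0$, then $|z'-z_t|\ge cn^2$, and (A.4) follows from $|g_t|\le C\sqrt n$. There are at most $N^3$ other choices of $z'$. For each, (A.4) fails with probability at most $e^{-cD^2}$. We fix $C_1$ so that this is at most $N^{-14}$.

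Finally, if $|x_t|>n$, then $|e_t|\le Cn^{-3}|z_t|+C\sqrt n\le n^{-1/4}|x_t|$, so $x_t$ is accepted. A union bound over at most $N$ times completes the proof. ∎

### A.6 Proof of Theorem 1

*Step 1: one cycle.* Suppose a restart occurs at time 0 with scale $r$. Let $S\ge1$ be the next restart time and put $r'=r(x_S)$. The true and scripted runs, driven by the same noise, have the same states up to time $\min(S,\zeta)$.

If $d_3\le t<\min(S,\zeta)$, then $r=r_0$. By Lemmas 1(b) and 2(b),

$$|\tilde u_t|\le\|K_\delta-K_{v_{t+1}}\|\,|x_t|+2D\le3D.$$

Define $f_t=(\tilde u_t^\top H_\delta\tilde u_t-C_2D^2)_+$, with $C_2=C_2(\kappa)$ large enough that $f_t=0$ at these times. At each of the at most $d_3$ other times before $\min(S,\zeta)$, we have $f_t\le\mathrm{poly}\cdot r^2$. Therefore

$$\sum_{t<\min(S,\zeta)}f_t\le Zr^2\qquad\text{for some }1\le Z=\mathrm{poly}.$$

Define the potential $\Phi(r)=4Zr^2$.

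*Step 2: cycles with an error.* On $\{\zeta<\infty\}$, we have $|x_\zeta|\le\mathrm{poly}\cdot r+|\omega_{\zeta-1}|$. Lemma 4 and Cauchy–Schwarz give

$$\mathbb E\big[|\omega_{\zeta-1}|^2;\zeta<\infty\big]\le\sum_{t<N}\mathbb E\big[|\omega_t|^2;\zeta<\infty\big]\le CnN^{-3}.$$

The event $\{\zeta\le S\}$ is determined before the coin at time $\zeta$. By the strong Markov property, (A.2) and Lemma 3,

$$\mathbb E\Big[\sum_{\zeta\le t<S}f_t+\Phi(r');\ \zeta\le S\Big]\le\mathrm{poly}\cdot\mathbb E\big[|x_\zeta|^2+N;\ \zeta<\infty\big]\le\mathrm{poly}\cdot r^2N^{-3}\le r^2.$$

*Step 3: drift.* If $S<\zeta$, the cycle ends at an inner state, or at depth $d_2$ with $|x_S|\le C(rn^{-5}+\sqrt n)$. In both cases $r'\le\max\{r_0,r/n\}$. It follows that

$$\mathbb E\Big[\sum_{t<S}f_t+\Phi(r')\Big]\le2Zr^2+\Phi(\max\{r_0,r/n\}).$$

For $r>r_0$, the right side is at most $\Phi(r)$. For $r=r_0$, the cycle lasts $N$ steps if there is no error and no coin fires. So $\mathbb E\min(S,N)\ge N/4\ge2Zr_0^2$. In both cases,

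$$\mathbb E\Big[\sum_{t<S}f_t+\Phi(r')\Big]\le\Phi(r)+\mathbb E\min(S,N). \tag{A.5}$$

*Step 4: summation.* Apply (A.5) conditionally at every restart before time $T$. The potentials telescope. The truncated cycle lengths sum to at most $T+N$, because only the last cycle can extend past $T$.

By Lemma 3 and (A.2), the sum of $f_t$ before the first restart, together with the first potential, has expectation at most $\mathrm{poly}\cdot(|x_0|^2+N)$. Hence

$$\mathbb E\sum_{t<T}\tilde u_t^\top H_\delta\tilde u_t\le(C_2D^2+1)T+\mathrm{poly}\cdot(|x_0|^2+N).$$

With $N=\lceil(Mn)^{C_0}\rceil$, identity (2.2) gives (4.1). ∎

### A.7 Proof of Theorem 2 and Corollary 1

Write $F_\delta=A_\delta-B_\delta K_\delta$. Call a family *isotropic* if $B=R_x=R_u=\Sigma_\omega=I$ and each $A_\delta/2$ is orthogonal. Such a family satisfies Assumption 1, and

$$P_\delta=(2+\sqrt5)I,\qquad K_\delta=\frac{2+\sqrt5}{3+\sqrt5}A_\delta,\qquad F_\delta=\frac{A_\delta}{3+\sqrt5}.$$

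**Lemma 5.** *Consider $m$ equally weighted configurations, $2\le m\le e^n$, satisfying Assumption 1 with a common $\Sigma_\omega$. Suppose the gains of any two differ by a matrix with at least $c_*n$ singular values of size at least $\epsilon$. Put $W=0$ for an isotropic family, and $W=n\max\operatorname{dist}(\delta,\delta')^2$ otherwise. Then the gap $\Gamma$ of any memoryless policy satisfies*

$$C(\Gamma+W)\ge\log m\qquad\text{or}\qquad\Gamma\ge c'n\epsilon^2,$$

*where $c'$ depends on $\kappa$ and $c_*$. If $m=2$ and $W=0$, then also $\Gamma\ge c'n\epsilon^2(e^{-C\Gamma}/4-e^{-3n})$.*

*Proof.* Assume $\Gamma<\infty$, and let $\mathcal E=(T-1)^{-1}\sum_{t<T}\mathbb E|\tilde u_t|^2$, averaged over $\delta$. The time averages of $\mathbb E|x_t|^2$ are bounded, so $\mathbb E|x_T|^2$ is bounded along some subsequence. Along it, (2.2) gives $\limsup\mathcal E\le\kappa\Gamma$. It therefore suffices to prove the claims with $\mathcal E$ in place of $\Gamma$, for each $T\ge2$.

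*Step 1: information costs energy.* For $t\ge1$, write $x_t=\omega_{t-1}+g_t+s_t$, where

$$g_t=\sum_{j\le t-2}F_\delta^{t-1-j}\omega_j,\qquad s_t=\sum_{j\le t-1}F_\delta^{t-1-j}B_\delta\tilde u_j.$$

The pair $(g_t,s_t)$ is independent of $\omega_{t-1}$. Lemma 1(c) and Young's convolution inequality give $\sum_{t<T}\mathbb E|s_t|^2\le C\sum_{t<T}\mathbb E|\tilde u_t|^2$.

For two configurations, the pairs $(g_t,s_t)$ and $(g_t',s_t')$ can be coupled so that $\mathbb E|g_t-g_t'|^2\le CW$. In general, use the same noise and the bound $\|F_\delta^j-F_{\delta'}^j\|\le Cj\lambda^{2j}\operatorname{dist}(\delta,\delta')$. In an isotropic family, $g_t$ and $g'_t$ have the same law and can be made equal.

Joint convexity of relative entropy and the formula for a Gaussian shift now give

$$\mathrm{KL}(\text{law of }x_t\,\|\,\text{law of }x'_t)\le\frac\kappa2\mathbb E|g_t+s_t-g'_t-s'_t|^2\le C\big(W+\mathbb E|s_t|^2+\mathbb E|s'_t|^2\big).$$

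Let $\tau$ be uniform on $\{1,\dots,T-1\}$, and let $Q_\delta$ be the law of $(\tau,x_\tau,u_\tau)$. Since the policy is memoryless, appending $u_\tau$ adds no divergence. The mutual information $\mathcal I$ between $\delta$ and this triple therefore satisfies

$$\mathcal I\le\frac1{m^2}\sum_{\delta,\delta'}\mathrm{KL}(Q_\delta\|Q_{\delta'})\le C(W+\mathcal E). \tag{A.6}$$

*Step 2: good actions reveal the configuration.* Let $\hat\delta$ minimise $|u_\tau+K_{\delta'}x_\tau|$ over $\delta'$. The triangle inequality gives $|(K_{\hat\delta}-K_\delta)x_\tau|\le2|\tilde u_\tau|$.

Apply (G2) to $\omega_{\tau-1}$, with $\theta$ so small that the failure probability is at most $e^{-4n}$. Except with probability $e^{-3n}$, every $\delta'\ne\delta$ then satisfies $|(K_{\delta'}-K_\delta)x_\tau|\ge c'\epsilon\sqrt n$. After adjusting $c'$,

$$\mathcal E\ge c'n\epsilon^2\big(\mathbb P(\hat\delta\ne\delta)-e^{-3n}\big). \tag{A.7}$$

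*Step 3: testing.* We use three standard inequalities (Tsybakov, 2009, Chapter 2). Fano's inequality bounds the error probability below by $1-(\mathcal I+\log2)/\log m$. Pinsker's inequality bounds it below by $1-1/m-\sqrt{\mathcal I/2}$. Use the first for $m\ge4$ and the second for $m\le3$. The error probability is then at least $1/4$ whenever $\mathcal I\le(\log m)/10$. With (A.6) and (A.7), this proves the first claim.

For $m=2$, the Bretagnolle–Huber inequality bounds the error probability below by $\frac14e^{-\mathrm{KL}(Q_\delta\|Q_{\delta'})}$. This proves the second claim. ∎

**Reduction to finite families.** For each integer $L\ge2$ there is a code $\mathcal C\subseteq\mathbb Z_L^k$ with minimum Hamming distance at least $k/8$ and $|\mathcal C|\ge L^{k/4}$. It can be chosen greedily, because a ball of radius $k/8$ has at most $2^{0.55k}L^{k/8}\le L^{3k/4}$ points.

Split $[0,1)$ into $q$ equal cells. For $\delta\in[0,1)^k$ and $w\in\mathcal C$, define $\delta^w$ by shifting coordinate $j$ cyclically within its cell by $w_j/(qL)$. Each shift preserves the uniform distribution. A lower bound valid for every finite family $\{\delta^w:w\in\mathcal C\}$ therefore also holds for the whole family. Two members of such a finite family differ by at most $1/q$ in every coordinate, and by at least $1/(qL)$ in at least $k/8$ coordinates.

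**Part (i).** Take $L=2$. Gain differences have operator norm at most $C/q$ and squared Frobenius norm at least $cn/q^2$. So they have at least $cn$ singular values of size at least $c/q$. Also, $W\le Cn/q^2$ and $ck\le\log m\le n$.

Choose $q=\lceil C'\sqrt{n/k}\rceil$, with $C'$ large enough that the term $CW$ in Lemma 5 is at most $\frac12\log m$. Both alternatives of the lemma then give $\Gamma\ge ck$.

For a linear gain $K$, the cost is infinite unless the closed loop is stable. If it is stable, (2.2) gives $J_\delta(K)-J^\star_\delta\ge\kappa^{-2}\|K-K_\delta\|_F^2$. For independent $\delta,\delta'$,

$$\mathbb E\|K-K_\delta\|_F^2\ge\tfrac12\mathbb E\|K_\delta-K_{\delta'}\|_F^2\ge\frac n{12\kappa}.$$

**Part (ii).** Take the isotropic family in which $A_\delta/2$ is block diagonal. For each coordinate of $\delta$, it has $\lfloor n/(2k)\rfloor$ planar rotations through that angle. It is the identity on any remaining dimensions. Assumptions 2 and 3 hold.

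Take $q=1$ and $L=\lceil(n/k)^{1/4}\rceil$. Gain differences have at least $n/16$ singular values of size at least $1/L$. Moreover,

$$W=0,\qquad\frac k{16}\log\frac nk\le\log m\le n,\qquad\frac n{L^2}\ge\frac{\sqrt{nk}}4\ge\frac k4\log\frac nk.$$

Lemma 5 gives the claim.

**Part (iii).** Choose $m$ sign vectors $w\in\{\pm1\}^n$ at mutual Hamming distance at least $n/8$. For the isotropic family $A=2\operatorname{diag}(w)$, Lemma 5 gives $\Gamma\ge c\log m$. For the pair $A=\pm2I$, it gives $\Gamma\ge cn(e^{-C\Gamma}/4-e^{-3n})$, which forces $\Gamma\ge c\log n$. One of these two families has $\Gamma\ge c\log(mn)$. ∎

Corollary 1 follows from Theorem 1 and parts (ii) and (iii), since $\log(n/k)\ge\varepsilon\log n$ for $k\le n^{1-\varepsilon}$. ∎

### A.8 Proof of Theorem 3

Fix a good seed.

(i) For $t\ge d_1$, (3.2) gives $\tilde u_t=r_0a_{t+1}\xi_{v_{t+1}}+\eta_t$, where $\eta_t$ is centred and independent of the first term. For $t\ge d_3$, therefore,

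$$\mathbb E\,\tilde u_t^\top H_j\tilde u_t\le\operatorname{Tr}(H_j\Sigma_\eta)+CD^2.$$

The earlier steps contribute at most $\mathrm{poly}\le T$ in total. Now apply (2.2) and $D^2=C_1^2\log T$.

(ii) Let $\bar u(x)$ be the output of Algorithm 1 with the coin disabled, and put $\pi_0(\cdot\mid x)=\mathcal N(\bar u(x),\Sigma_\eta)$. Write the marked expert's action as $\mu_t+\eta_t$.

Apply Lemma 4 with $i=j$ and process noise $\omega_t+B_j\eta_t$. By Lemma 2(b) and the separation hypothesis, any live set beyond depth $d_1$ that contains $j$ equals $\{j\}$. So, with probability at least $1-T^{-8}$, the marked expert follows the scripted run and $\mu_t=\bar u(x_t)$ for all $t<T$. This includes $t=0$, because the origin triggers a restart at scale $r_0$.

Coupling $(x_t,\mu_t+\eta_t)$ with $(x_t,\bar u(x_t)+\eta_t)$ shows that $\mathbb E_{x\sim\mathcal D}\mathrm{TV}(\pi_{\mathcal D},\pi_0)\le T^{-8}$. By the triangle inequality,

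$$\frac1{mT}\sum_{j}\sum_{t<T}\mathbb E_j\,\mathrm{TV}\big(\mathcal N(\mu_t,\Sigma_\eta),\hat\pi(\cdot\mid x_t)\big)\le\epsilon_b+2T^{-8},$$

where $\mathbb E_j$ is the expectation under marked expert $j$.

On configuration $j$, couple the actions of the expert and the clone maximally until they first differ. Their trajectory distance is at most the inner sum for that $j$. This is at most $mT(\epsilon_b+2T^{-8})\le mT\epsilon_b+T^{-5}$. ∎

### A.9 Proof of Theorem 4

Let the seed consist of independent vectors $\eta_{t,q}\sim\mathcal N(0,I_p)$, for $1\le t\le T$ and $q\in\{0,1\}^b$. Put $\theta=\sigma p/(4\kappa)$. Say that $(t,q)$ *fires* at $x$ if $1\le t<T$ and $\langle\varphi(x),\eta_{t,q}\rangle>\theta$.

The policy selects a firing pair with the largest $t$, or $(0,q_0)$ if none fires. It then plays

$$u=g_t(q,x)+\sigma\,\eta_{t+1,\psi_t(q,x)}.$$

Consider the reference run that uses this formula with the true pair $(t,q_t)$. The index $q_{t+1}$ is determined before row $t+1$ of the seed is used. So the added vectors are i.i.d. standard Gaussian, and the reference run has exactly the controller's law. The memoryless policy follows this run until its first decoding error.

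Fix $t<T$. We bound the probability that decoding fails at $x_t$ while $|\varphi(x_t)|\le X\sqrt p$.

*Wrong pairs.* Earlier rows do not matter if the true pair fires. Later rows are independent of $x_t$. Given the history before row $t$ is used, so is every $\eta_{t,q}$ with $q\neq q_t$. By (G1), each of these at most $T2^b$ pairs contributes probability at most $e^{-c\sigma^2p/X^2}$.

*The true pair, for $t\ge1$.* Let $\eta=\eta_{t,q_t}$, and let $x^\circ_t$ be the state obtained by omitting $\sigma\eta$ from the last action. Then $x_t^\circ$ is independent of $\eta$. Except with probability $2e^{-p/16}$, we have $p/2\le|\eta|^2\le4p$. In that case, (4.2) and $\sigma\le X$ give

$$|\varphi(x_t^\circ)|\le3\kappa X\sqrt p,\qquad\langle\varphi(x_t),\eta\rangle\ge\langle\varphi(x_t^\circ),\eta\rangle+2\theta.$$

By (G1), the probability that the first inequality holds and $\langle\varphi(x_t^\circ),\eta\rangle\le-\theta$ is at most $e^{-c\sigma^2p/X^2}$.

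Summing over $t$, the probability of any decoding error is at most

$$\alpha_\delta+T(T2^b+3)e^{-c\sigma^2p/X^2}\le\alpha_\delta+\alpha.\qquad∎$$
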